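\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Optimal Width and Failure Probability\\ for Quantized Strong Lottery Tickets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to the Strong Lottery Ticket Hypothesis (SLTH), pruning alone can turn a large random network into any sufficiently small one. Kumar and Natale recently proved a version for weights on a grid of spacing $\delta$. For targets of width $d$ and depth $\ell$, their random network has depth $2\ell$ and width $m$, and their bound on the failure probability is $4d^2\ell e^{-cm/d}$. It therefore requires $m=\Omega(d\log(d\ell))$. We prove that, at the same depth and for every $\delta$, a width $m\ge Cd\log(2/\delta)$ suffices to represent all quantized targets exactly, with failure probability at most $\ell e^{-cm}$. The width and the exponent are both optimal up to constant factors, at every depth. In particular, a random ternary network contains every ternary network that is half as deep and a constant factor narrower. The usual weight-by-weight construction cannot achieve this. We let a constant fraction of the underlying subset sum instances fail and compensate with an erasure code over the integers. For approximation of real-valued targets to error $\epsilon$, we also reduce the overparameterization factor from $\log(d\ell/\epsilon)$ to $\log(\ell/\epsilon)+\log\log d$ for every target layer after the first.
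\end{abstract}

\section{Introduction}
\label{sec:intro}
Pruning and quantization are two standard ways to make a neural network cheaper to store and to evaluate. The Strong Lottery Ticket Hypothesis (SLTH) concerns the expressive power of the first. It asks how large a random \emph{host} network must be so that every \emph{target} network of width $d$ and depth $\ell$ can be obtained from it by deleting weights. Since the work of Pensia et al.~\cite{pensia}, the standard approach has been to write each target weight as a sum of a subset of random numbers, that is, to solve one instance of the Random Subset Sum Problem (RSSP) per weight.

Kumar and Natale \cite{kn25,kn26} developed this approach for weights on a grid of spacing $\delta$ in $[-1,1]$. The main theorem of \cite{kn26} takes $\delta=\epsilon/(2\Delta N_T)$, where $N_T$ is the number of target weights and $\Delta\ge1$ is an integer. It states that, for $n>\log\frac{1/\delta+1}{\Delta+1}$, a host of depth $2\ell$ and width $m=Cdn$ can be pruned to $\epsilon$-approximate every quantized target whose layers have norm at most one, except with probability $4d^2\ell e^{-C'n}$.

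The factor $d^2\ell$ comes from requiring every RSSP instance to be solvable. It is harmless when the number of bits grows like $\log(d\ell)$. When the number of bits is fixed and the network is large, however, the bound says nothing at width $\mathcal O(d\log(2/\delta))$. A better analysis of the same construction would not help: as long as each hidden neuron reads a single input, width $\Omega(d\log d)$ is necessary (Remark~\ref{rem:single}).

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Result} & \textbf{Host precision} & \textbf{Error} & \textbf{Order of the width $m$} & \textbf{Failure probability}\\
\midrule
\cite{pensia} & continuous & $\epsilon$ & $d\log(d\ell/\epsilon)$ & $d^2\ell e^{-cm/d}$\\
\cite{kn26} & $\delta\le\epsilon/(2N_T)$ & $\epsilon$ & $d\log(d\ell/\epsilon)$ & $4d^2\ell e^{-cm/d}$\\
Theorem~\ref{thm:main} & any $\delta$ & $0$ & $d\log(2/\delta)$ (optimal) & $\ell e^{-cm}$ (optimal)\\
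Theorem~\ref{thm:approx} & $\delta^2\le\epsilon/(4d\ell)$ & $\epsilon$ & $d\log(d\ell/\epsilon)$ & $\ell e^{-cm}$\\
Theorem~\ref{thm:approx} & $\delta^2\le\epsilon/(4d\ell)$ & $\epsilon$ & $d\log(\ell/\epsilon)+d\log\log d$ & $\ell(2d)^{-cm/d}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for hosts of depth $2\ell$. In the last row the first hidden layer keeps width of order $d\log(d\ell/\epsilon)$, unless the inputs are nonnegative.}
\label{tab:comp}
\end{table}

\paragraph{Our contributions.}
We determine the width needed for exact quantized tickets, up to an absolute constant and in all parameters at once.

\begin{theorem*}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]
A random network of depth $2\ell$ and precision $\delta$ needs width
\[
\Theta\Bigl(d\log\frac2\delta+\log\frac\ell\eta\Bigr)
\]
to contain, with probability $1-\eta$, an exact copy of every function computed by a network of depth $\ell$, width $d$ and precision $\delta$.
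\end{theorem*}

Table~\ref{tab:comp} sets this against the earlier bounds. There are three gains.
\begin{enumerate}
\item The overparameterization factor depends only on the number of bits. No relation between $\delta$ and the size of the target is assumed, and no bound on the norms of its layers.
\item The failure probability is exponentially small in the whole width $m$, so the exponent is $d$ times larger than before.
\item On fine grids, including all those allowed in \cite{kn26}, and in the continuous limit, the term $\log d$ in the overparameterization factor becomes $\log\log d$ after the first layer.
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:rss} proves the subset sum estimates that we need. Section~\ref{sec:slth} states the theorems and explains the construction. Section~\ref{sec:conc} lists what remains open. The appendices complete the proofs.

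\section{Related Work}
\label{sec:rel}
Frankle and Carbin \cite{lth} observed that dense networks contain sparse subnetworks which train well in isolation. Experiments \cite{zhou,ramanujan} then found subnetworks that are accurate with no training at all. Malach et al.~\cite{malach} proved that such subnetworks exist in hosts of twice the depth and polynomial width. Logarithmic bounds followed in \cite{orseau,pensia}. In particular, \cite{pensia} gives width $\mathcal O(d\log(d\ell/\epsilon))$, together with a counting lower bound $\Omega(d\log(1/\epsilon))$ for two-layer hosts. Burkholz \cite{burkholz} reduced the depth of the host to $\ell+1$.

For binary hosts, Diffenderfer and Kailkhura \cite{multiprize} obtained polynomial width at depth $2\ell$. Sreenivasan et al.~\cite{sreenivasan} obtained polylogarithmic overparameterization by allowing more depth. They also represent integer targets exactly, with a width factor that is at least logarithmic in $d\ell$.

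The closest works are those of Kumar and Natale. In \cite{kn25} they use number partitioning to represent quantized targets exactly, and identify $\log(1/\delta)$ as the natural overparameterization factor. The failure bound there decays polynomially in the number of bits. In \cite{kn26} they make the decay exponential and allow an approximation error. Both papers treat the target one weight at a time. We keep the architecture of \cite{pensia,kn26}, and we use their construction, in the form of Lemma~\ref{lem:col}, as a subroutine.

\paragraph{Subset sums and codes.}
Lueker \cite{lueker} proved that the subset sums of $\mathcal O(\log(1/\epsilon))$ random numbers approximate every point of an interval. Da Cunha et al.~\cite{dacunha} simplified the proof, and \cite{kn26} adapted it to the integers. The code in Appendix~\ref{app:code} is an integer relative of the repeat-accumulate codes of Divsalar, Jin and McEliece \cite{ra}. Graphs of large girth have been used to analyze such codes before \cite{fk}, and our graph is built greedily in the spirit of Erd\H{o}s and Sachs \cite{es}. Protecting a linear map against faulty components by coding is also an established idea; see \cite{ygk}. What pruning additionally requires is a code whose linear forms already occur in a random layer, and whose decoding coefficients are small integers.

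\section{Discrete Random Subset Sum}
\label{sec:rss}
Throughout, $c,C,C_0,\dots$ are positive absolute constants, $\log$ is the natural logarithm, and $\sigma(x)=\max(0,x)$. We fix an integer $M\ge1$ and put
\[
\delta=1/M,\qquad q=2M+1,\qquad S_\delta=\delta\Z\cap[-1,1].
\]
Thus $|S_\delta|=q$, and $\delta=1$ gives ternary weights. For a sum $X$ of independent indicators we use the Chernoff bounds $\PP(X\le\mu/2)\le e^{-\mu/8}$ if $\EE X\ge\mu$, and $\PP(X\ge2\mu)\le e^{-\mu/3}$ if $\EE X\le\mu$.

The first lemma is a variant of the estimates in \cite{lueker,dacunha,kn26}. We include a proof because our samples are not uniform.

\begin{lemma}
\label{lem:rss}
Let $0\le\Delta\le N$ be integers and $\alpha\in(0,1]$. Let $Z_1,\dots,Z_n$ be independent integer random variables with $\PP(Z_t=z)\ge\alpha/(N+1)$ for all integers $|z|\le N$. With probability at least
\[
1-2\Bigl(\frac{N+1}{\Delta+1}\Bigr)^2e^{-\alpha n/2},
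\]
every integer in $[-N,N]$ is within $2\Delta$ of a subset sum of the $Z_t$.
\end{lemma}
\begin{proof}
Let $I=\{0,\dots,N\}$ and $Q=N+1$. Put $A_0=\{0,\dots,\Delta\}$ and $A_t=A_{t-1}\cup((A_{t-1}+Z_t)\cap I)$. Every point of $A_t$ is within $\Delta$ of a subset sum. Condition on $Z_1,\dots,Z_{t-1}$, and write $v=|A_{t-1}|$ and $g=|A_t|-v$. Then $0\le g\le v$. Each point of $I\setminus A_{t-1}$ is added with probability at least $\alpha v/Q$, so $\EE g\ge\alpha v(Q-v)/Q$. The potential $\Phi_t=Q/|A_t|-1$ satisfies
\[
\Phi_t=\Phi_{t-1}-\frac{Qg}{v(v+g)}\le\Phi_{t-1}-\frac{Qg}{2v^2},
\]
so its conditional expectation is at most $(1-\alpha/2)\Phi_{t-1}$. Hence $\EE\Phi_n\le e^{-\alpha n/2}Q/(\Delta+1)$.

If some $z\in I$ is farther than $2\Delta$ from all subset sums, then $A_n$ misses the at least $\Delta+1$ points of $I$ within $\Delta$ of $z$. In that case $\Phi_n\ge(\Delta+1)/Q$. Apply Markov's inequality, and repeat the argument for the variables $-Z_t$.
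\end{proof}

By splitting the samples into $k$ groups and applying the lemma to each, we reach every integer in $[-kN,kN]$ to within $2k\Delta$.

In a network the samples are products of two weights. A single product does not satisfy the hypothesis of Lemma~\ref{lem:rss} on a range of order $M^2$, since it is never a prime larger than $M$. A sum of two products does.

\begin{lemma}
\label{lem:prod}
Let $a_1,b_1,\dots,a_n,b_n$ be independent and uniform on $S_\delta$, and let $\theta\in[0,1]$. With probability at least $1-C(\theta+\delta^2)^{-2}e^{-cn}$, every $w\in S_{\delta^2}$ is within $\theta$ of a subset sum of the numbers $\sigma(a_k)b_k$.
\end{lemma}
\begin{proof}
Put $A_k=Ma_k$, $B_k=Mb_k$, $Z=\sigma(A_1)B_1+\sigma(A_2)B_2$ and $N=M\lceil M/2\rceil$. Suppose that $1\le A_1\le A_2$ are coprime and $A_2\ge M/2$. Given $0\le z\le N$, there is $0\le B_1<A_2$ with $A_1B_1\equiv z\pmod{A_2}$. Both $z$ and $A_1B_1$ lie in $[0,MA_2]$, so the integer $B_2=(z-A_1B_1)/A_2$ lies in $[-M,M]$. These values give $Z=z$.

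The number of such pairs $(A_1,A_2)$ is $\sum_{M/2\le A\le M}\varphi(A)$. It is at least $cM^2$, because it is positive and Euler's function satisfies $\sum_{A\le x}\varphi(A)\sim3x^2/\pi^2$. As $Z$ is symmetric, $\PP(Z=z)\ge cM^2/q^4\ge\alpha/(N+1)$ for $|z|\le N$, with $\alpha$ absolute.

Pair up the products and apply Lemma~\ref{lem:rss} to two groups of pairs, with $\Delta=\lfloor\theta M^2/4\rfloor$. The claim follows from $2N\ge M^2$, $4\Delta\delta^2\le\theta$ and $(N+1)/(\Delta+1)\le10/(\theta+\delta^2)$.
\end{proof}

\section{Quantization and SLTH}
\label{sec:slth}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Fix positive integers $d_0,\dots,d_\ell$, and let $d$ be the largest of them.

\begin{definition}
A \emph{target} is a network $f(\bx)=\bW_\ell\sigma(\bW_{\ell-1}\cdots\sigma(\bW_1\bx))$ with $\bW_t\in\R^{d_t\times d_{t-1}}$. The \emph{host} with widths $m_1,\dots,m_\ell$ is the network of depth $2\ell$
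\[
g(\bx)=\bV_\ell\,\sigma\bigl(\bU_\ell\,\sigma(\cdots\sigma(\bV_1\sigma(\bU_1\bx)))\bigr),\qquad
\bU_t\in S_\delta^{m_t\times d_{t-1}},\quad \bV_t\in S_\delta^{d_t\times m_t},
\]
whose weights are independent and uniform on $S_\delta$. A \emph{pruning} of $g$ is obtained by setting some of its weights to zero.
\end{definition}

We call $\bx\mapsto\bV_t\sigma(\bU_t\bx)$ a \emph{block} of width $m_t$, and we call its $m_t$ hidden units its \emph{neurons}. Our main result is the following.

\begin{theorem}[Exact representation]
\label{thm:main}
Let every block have width $m\ge Cd\log(2/\delta)$. With probability at least
\[
1-\ell e^{-cm},
\]
for every target $f$ with weights in $S_{\delta^2}$, and in particular for every target with weights in $S_\delta$, there is a pruning $\hat g$ of the host such that $\hat g(\bx)=f(\bx)$ for all $\bx\in\R^{d_0}$.
\end{theorem}

On a fine grid it is cheaper to approximate. Given $\epsilon\in(0,1)$, consider the two conditions
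\begin{align}
m_t&\ge Cd_{t-1}\log(2d\ell/\epsilon),\label{eq:wide}\\
m_t&\ge Cd\log\bigl(2\ell\log(3d)/\epsilon\bigr).\label{eq:narrow}
\end{align}

\begin{theorem}[Approximate representation]
\label{thm:approx}
Let $\delta^2\le\epsilon/(4d\ell)$. Suppose that the first block satisfies \eqref{eq:wide}, and that every other block satisfies \eqref{eq:wide} or \eqref{eq:narrow}. Put $p_t=e^{-cm_t}$ if block $t$ satisfies \eqref{eq:wide}, and $p_t=(2d)^{-cm_t/d}$ otherwise. With probability at least $1-\sum_tp_t$, for every real-valued target $f$ with all $\|\bW_t\|\le1$ there is a pruning $\hat g$ such that
\[
\sup_{\|\bx\|\le1}\|f(\bx)-\hat g(\bx)\|\le\epsilon.
\]
If the supremum is restricted to nonnegative inputs, then \eqref{eq:narrow} suffices for the first block too.
\end{theorem}

\begin{remark}
\label{rem:single}
Theorem~\ref{thm:main} is false for prunings in which every neuron keeps at most one input. Take $\ell=1$, $d_0=d_1=d$ and $m\le\frac12d\log_2d$. In such a pruning, some input feeds at most $n=\lfloor\frac12\log_2d\rfloor$ neurons. To represent the all-ones matrix, every output needs a positive weight from one of these neurons. The probability that any set of at most $n$ neurons has this property is at most $(m+1)^n(1-2^{-n})^d\le(m+1)^ne^{-\sqrt d}$, which tends to zero.
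\end{remark}

In the proofs we assume that each block has $d$ inputs and $d$ outputs. This loses nothing, since we can add fictitious ones and pad the target with zeros. Disjoint sets of neurons form independent blocks whose outputs add up.

We begin with the weight-by-weight construction. It differs from \cite{pensia,kn26} in that neurons are assigned to inputs after the host has been drawn. This change already gives the exponent $cm$.

\begin{lemma}[Representing columns]
\label{lem:col}
Let $s\ge1$, $\theta\in[0,1]$ and $m\ge Cs\log\frac{4d}{\theta+\delta^2}$. With probability at least $1-e^{-cm}$, a block of width $m$ has the following property. For all $j_1,\dots,j_s\in[d]$, not necessarily distinct, and all $\bw_1,\dots,\bw_s\in S_{\delta^2}^d$, it has a pruning $\hat g$ with
\[
\Bigl\|\hat g(\bx)-\sum_{r=1}^s\bw_rx_{j_r}\Bigr\|_\infty\le\theta\sum_{r=1}^s|x_{j_r}|\qquad\text{for all }\bx\in\R^d.
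\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Finding good groups.}
Let $n=\lceil C_0\log\frac{4d}{\theta+\delta^2}\rceil$, and form $P=\lfloor m/n\rfloor\ge2s$ disjoint groups of $n$ neurons. Call a group \emph{good for $j$} if, for every output $i$ and each sign, the numbers $\sigma(\pm U_{kj})V_{ik}$, with $k$ in the group, satisfy the conclusion of Lemma~\ref{lem:prod}. For $C_0$ large, a group is bad for $j$ with probability at most $\frac14e^{-c'n}$. The groups are independent, so at least half of them are bad for $j$ with probability at most
\[
2^P\bigl(\tfrac14e^{-c'n}\bigr)^{P/2}\le e^{-c'm/4}.
\]
Since $m\ge C\log(2d)$, with probability at least $1-e^{-cm}$ every input has at least $s$ good groups.

\step{Step 2: Pruning.}
Choose distinct groups greedily, the $r$th being good for $j=j_r$, and delete all other neurons. In the $r$th group keep only the input $j$. A neuron with $U_{kj}>0$ then outputs $U_{kj}\sigma(x_j)$, and a neuron with $U_{kj}<0$ outputs $|U_{kj}|\sigma(-x_j)$. Let $w$ be the $i$th entry of $\bw_r$. Connect output $i$ to a subset of the first kind whose coefficients sum to within $\theta$ of $w$, and to a subset of the second kind whose coefficients sum to within $\theta$ of $-w$. Since $wx_j=w\sigma(x_j)-w\sigma(-x_j)$, the error is at most $\theta|x_j|$.
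\end{proof}

\begin{proof}[Sketch of proof of Theorem~\ref{thm:main}]
If $q>d^{1/200}$, Lemma~\ref{lem:col} suffices. Otherwise, let $I$ be a set of at most $K\approx\log d/(20\log q)$ inputs. Many neurons have weight $1$ on all of $I$, and many have weight $-1$ on all of $I$. Using $\mathcal O(\log q)$ of them, a given output can obtain any quantized multiple, in a bounded range, of the linear form $\sum_{j\in I}x_j$, except with probability $q^{-100}$. When this fails, we regard the form as erased for that output.

In Appendix~\ref{app:code} we construct at most $9d$ such forms with the following property. Except with probability $o(1/d)$, the surviving ones generate every row of the target, with coefficients of modulus at most two. We can then take a union bound over the outputs. To reach failure probability $e^{-cm}$, we first fix the host and only then sample the neurons for each form. The few forms whose supply of neurons is poor are handled by Lemma~\ref{lem:col}. Appendix~\ref{app:exact} gives the complete proof.
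\end{proof}

Theorem~\ref{thm:approx} is proved in Appendix~\ref{app:approx}. There, one set of neurons reduces the target layer to a residual with small entries. A second set approximates the residual, and a duality argument shows that its failed RSSP instances can be compensated in operator norm.

\subsection{Optimality}
\begin{theorem}
\label{thm:lower}
Let $d_0=\dots=d_\ell=d\ge5$, and let every block have width $m$.
\begin{enumerate}
\item[(i)] If some realization of the host can be pruned to every target with weights in $S_\delta$, then $m\ge\frac1{98}d\log_2q$. If $\delta\le d^{-2}$, the targets with all $\|\bW_t\|\le1$ already force $m\ge\frac1{196}d\log_2q$.
\item[(ii)] The host can be pruned to the target with $\bW_1=\dots=\bW_\ell=\mathbf I$ with probability at most $\exp(-d\ell2^{-m})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (ii), success probability $1-\eta\ge\frac12$ requires $m\ge\log_2\frac{d\ell}{2\eta}$. Together with (i) and Theorem~\ref{thm:main}, this shows that for $d\ge5$ and $\eta\le\frac12$ the least sufficient width is $\Theta(d\log(2/\delta)+\log(\ell/\eta))$.

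\subsection{Previous Results as Special Cases}
In the main theorem of \cite{kn26}, $\delta=\epsilon/(2\Delta N_T)$ with $N_T=\sum_td_{t-1}d_t\ge\max(d,\ell)$. Hence $\delta^2\le\epsilon/(4d\ell)$, and
\[
n>\log\frac{1/\delta+1}{\Delta+1}\ge\log\Bigl(\frac{N_T}\epsilon+\frac12\Bigr)\ge c\log\frac{2d\ell}\epsilon .
\]
The widths $Cd_{t-1}n$ used there therefore satisfy \eqref{eq:wide}. Theorem~\ref{thm:approx} recovers that result, and replaces its failure probability $4d^2\ell e^{-C'n}$ by $\sum_te^{-cd_{t-1}n}$.

The widths and probabilities in Theorem~\ref{thm:approx} do not depend on $\delta$. Uniform weights on $[-1,1]$ can be coupled with uniform weights on $S_\delta$ at distance at most $\delta$. For a fixed architecture, the resulting change of output on the unit ball tends to zero with $\delta$, uniformly over prunings. Applying the theorem with $\epsilon/2$ thus shows that it also holds for the continuous hosts of \cite{pensia}.

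\section{Conclusion}
\label{sec:conc}
At twice the depth, exact quantized tickets cost a constant number of hidden neurons per target neuron and per bit. The factor $\log(d\ell)$ in earlier bounds came from treating the weights separately. We have not optimized the constants, which are large. Two questions about approximation at depth $2\ell$ remain open here: whether the term $\log\log d$ in \eqref{eq:narrow} is needed, and whether the first block can be narrowed when the inputs have both signs.

\appendix

\section{An Erasure Code over the Integers}
\label{app:code}
\begin{lemma}
\label{lem:code}
Let $K\ge2$ be an integer with $K6^K\le d$. There exist
\begin{itemize}
\item three partitions of $[d]$ into sets of size at most $K$, called \emph{chains};
\item at most $9d$ \emph{symbols} $e$, each belonging to one chain and carrying a subset $I_e$ of it, with at most $2K$ symbols per chain;
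\item at most $2d\cdot36^K$ sets of $K$ symbols, called \emph{obstructions},
\end{itemize}
with the following property. If a set $E$ of symbols contains no obstruction, then every $\mathbf t\in\{-M,\dots,M\}^d$ can be written as $\sum_{e\notin E}y_e\mathbf 1_{I_e}$ with integers $|y_e|\le2M$.
\end{lemma}
\begin{proof}
\textbf{Step 1: The chains.}
We build a graph on $[d]$ with edges of three colors, each color forming vertex-disjoint paths. Treat the colors in turn, starting each with $d$ one-vertex paths. As long as two different paths of the current color have endpoints at distance at least $K$ in the whole graph, join these endpoints by an edge of that color. All degrees stay at most $6$, and every cycle has more than $K$ edges.

When no further edge of this color can be added, fix an endpoint of one of its paths. Every other path has an endpoint within distance $K-1$ of it, so there are at most $6^K$ paths. Delete edges to cut them into at most $d/K+6^K\le2d/K$ paths of at most $K$ vertices. These are the chains of this color.

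\step{Step 2: Symbols and obstructions.}
For a chain $(j_1,\dots,j_r)$, each edge $j_sj_{s+1}$ is a symbol, and it carries the prefix $\{j_1,\dots,j_s\}$. Add $K$ \emph{terminal} symbols, each carrying the whole chain. Each color has at most $d+K\cdot2d/K=3d$ symbols.

An obstruction is either the set of terminal symbols of a chain, or a connected set of $K$ edges of any colors. A connected set of $K$ edges is traversed by a walk of length $2K$. The number of obstructions is therefore at most $3d+d\cdot6^{2K}\le2d\cdot36^K$.

\step{Step 3: Segments.}
Suppose that $E$ contains no obstruction. The edges in $E$ then form a forest, because every cycle contains a path of $K$ edges. Cut each chain at its edges outside $E$, and call the pieces \emph{segments}. Segments of different colors are regarded as distinct, even if they consist of the same single vertex. Every vertex lies in exactly three segments.

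The bipartite incidence graph of vertices and segments is also a forest. Indeed, distinct segments are edge-disjoint paths with edges in $E$. A cycle in the incidence graph would thus give a nonempty closed walk in $E$ with no repeated edge.

\step{Step 4: Solving with small coefficients.}
Root each tree of the incidence graph at a segment, and give the root the coefficient $0$. Proceed away from the root. A vertex $j$ has one parent segment, whose coefficient $z$ satisfies $|z|\le M$, and two child segments. Give the children the coefficients
\[
\Bigl\lfloor\frac{t_j-z}2\Bigr\rfloor\qquad\text{and}\qquad\Bigl\lceil\frac{t_j-z}2\Bigr\rceil .
\]
They again have modulus at most $M$, and the three coefficients at $j$ sum to $t_j$. Thus $\mathbf t=\sum_Sz_S\mathbf 1_S$, summed over segments, with integers $|z_S|\le M$.

Every chain has a terminal symbol outside $E$. So each $\mathbf 1_S$ is the difference of the indicators of two prefixes of its chain, each of which is empty or carried by a symbol outside $E$. Each prefix of a chain is used by at most two segments, which gives $|y_e|\le2M$.
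\end{proof}

\section{Exact SLTH Results}
\label{app:exact}
\begin{lemma}[Representing a layer]
\label{lem:layer}
If $m\ge Cd\log q$, then with probability at least $1-e^{-cm}$ a block of width $m$ can be pruned to compute $\bx\mapsto\bW\bx$ on $\R^d$, for every $\bW\in S_{\delta^2}^{d\times d}$.
\end{lemma}
\begin{proof}
If $d$ is bounded by an absolute constant, or if $q>d^{1/200}$, then $\log(4d/\delta^2)=\mathcal O(\log q)$. In that case Lemma~\ref{lem:col} applies with $s=d$ and $\theta=0$. So assume that $d$ is large and $q\le d^{1/200}$.

Every element of $S_{\delta^2}$ equals $w+\delta w'$ for some $w,w'\in S_\delta$. After dividing the neurons into four parts and renaming $m$, it suffices to prove the following for a fixed $a\in\{1,\delta\}$. With probability at least $1-e^{-cm}$, a \emph{main} block $(\bU,\bV)$ and a \emph{reserve} block, each of width $m$, can together be pruned to $a\bW$, for every $\bW\in S_\delta^{d\times d}$.

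Let $K=\lfloor\log d/(20\log q)\rfloor$. Then
\[
K\ge10,\qquad d^{1/40}\le q^K\le d^{1/20},\qquad K6^K\le q^{3K}\le d.
\]
Fix the chains, symbols and obstructions of Lemma~\ref{lem:code}. Call a set $D$ of neurons of the main block \emph{small} if $|D|\le m/32$.

\step{Step 1: A property of $\bV$.}
By the Chernoff bound, the following holds except with probability $d2^qe^{-m/64}\le e^{-m/128}$. For every output $i$ and every $B\subseteq S_\delta$ with $|B|\ge q/8$, at least $m|B|/(2q)$ neurons $k$ have $V_{ik}\in B$. Fix such a $\bV$.

For a small $D$ and an output $i$, call $b\in S_\delta$ \emph{rare} if fewer than $m/(4q)$ neurons outside $D$ have $V_{ik}=b$. Fewer than $q/8$ values are rare. Otherwise the set $B$ of rare values would be hit by fewer than $m|B|/(4q)+m/32\le m|B|/(2q)$ neurons.

\step{Step 2: A property of $\bU$.}
Each chain $\Gamma$ has two disjoint \emph{pools}
\[
P_\Gamma^\pm=\{k:\ U_{kj}=\pm a\text{ for all }j\in\Gamma\}.
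\]
A pool contains each neuron independently with probability $\mu=q^{-|\Gamma|}\ge d^{-1/20}$. Call a pool $P$ \emph{$D$-rich} if $|P|\le2\mu m$ and if, for every output $i$, the inequality
\begin{equation}
\label{eq:rich}
|\{k\in P\setminus D:\ V_{ik}=b\}|\ge\frac{\mu m}{8q}
\end{equation}
fails for fewer than $q/8$ values $b\in S_\delta$. A $D$-rich pool is $D'$-rich for every $D'\subseteq D$.

Fix a small $D$. Applying the Chernoff bound to $|P|$ and to the values that are not rare, we see that a given pool fails to be $D$-rich with probability at most
\[
e^{-\mu m/3}+dq\,e^{-\mu m/(32q)}\le\exp(-md^{-1/10}).
\]
Pools with the same sign and from the same partition depend on disjoint columns of $\bU$, so they are independent. Let $h=\lceil d^{1/5}\rceil$. The probability that, for some small $D$, one of these six families contains $h$ pools that are not $D$-rich is at most
\[
6\cdot2^m\,d^h\exp(-hmd^{-1/10})\le e^{-m}.
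\]
Fix $\bU$ outside this event. For \emph{every} small $D$, at most $6h$ pools now fail to be $D$-rich.

\step{Step 3: Assigning neurons to symbols.}
The main block is now fixed. The randomness in this step is auxiliary, and we only need one successful outcome.

Let $n=4\lceil C_0\log q\rceil$. Process the symbols one at a time, and let $D$ be the set of neurons drawn so far. If one of the two pools of the current symbol's chain is not $D$-rich, \emph{defer} the symbol. Otherwise, for each of the two pools $P$, draw a sample of $n$ neurons uniformly from $P\setminus D$, with replacement. Throughout, $|D|\le18dn\le m/32$, provided that $C$ is large in terms of $C_0$.

A symbol is \emph{erased for output $i$} if it is not deferred and one of its two samples has either of the following defects:
\begin{itemize}
\item the sample repeats a neuron;
\item some element of $\delta\Z\cap[-2,2]$ is not a subset sum of the weights $V_{ik}$ of the sample.
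\end{itemize}
We claim that, conditionally on all earlier draws, a symbol is erased for $i$ with probability at most $q^{-100}$.

Let $X,X'$ be the values of $MV_{ik}$ for two draws from a $D$-rich pool. By \eqref{eq:rich}, $\PP(X=b)\ge1/(16q)$ for all integers $b\in[-M,M]$, with fewer than $q/8$ exceptions. An integer $|z|\le M$ has more than $q/2$ representations $z=b+b'$ with $|b|,|b'|\le M$, and at least $q/4$ of them avoid the exceptions. Hence
\[
\PP(X+X'=z)\ge\frac1{1024q}\ge\frac{\alpha}{M+1},\qquad\alpha=\frac1{2048}.
\]
Apply Lemma~\ref{lem:rss}, with $N=M$ and $\Delta=0$, to two groups of $n/4$ pairs in each sample. Since also $|P\setminus D|\ge\mu m/(8q)$, the probability of erasure is at most
\[
8(M+1)^2e^{-\alpha n/8}+\frac{8qn^2}{\mu m}.
\]
The first term is at most $\frac12q^{-100}$ for $C_0$ large. For $d$ large, the second is at most $d^{-0.9}\le\frac12q^{-100}$. This proves the claim.

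By successive conditioning, all $K$ symbols of a given obstruction are erased for a given output with probability at most $q^{-100K}$. The sum over all outputs and obstructions is at most
\[
2d^2\,36^Kq^{-100K}\le2d^2q^{-96K}\le2d^{-2/5}<1.
\]
Fix an outcome in which no output has a fully erased obstruction. Every deferred symbol has a pool that is not $D$-rich for the final set $D$. By Step 2, at most $12hK$ symbols are deferred.

\step{Step 4: Pruning.}
Write $x(I)=\sum_{j\in I}x_j$. For each neuron drawn for a symbol $e$, keep exactly the inputs in $I_e$. Neurons of the positive sample then output $a\sigma(x(I_e))$, and neurons of the negative sample output $a\sigma(-x(I_e))$.

Now let $\bW\in S_\delta^{d\times d}$ be arbitrary. Applying Lemma~\ref{lem:code} to the $i$th row of $M\bW$ gives
\[
(\bW\bx)_i=\sum_ey_{ie}\,x(I_e),\qquad y_{ie}\in\delta\Z\cap[-2,2],
\]
where $y_{ie}=0$ whenever $e$ is erased for $i$. Suppose that $e$ is neither deferred nor erased for $i$. Connect output $i$ to a subset of its positive sample with weights summing to $y_{ie}$, and to a subset of its negative sample with weights summing to $-y_{ie}$. Together they contribute exactly $ay_{ie}x(I_e)$. Delete all other weights of $\bV$.

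The part of $a\bW\bx$ that is still missing is
\[
\sum_{e\text{ deferred}}\ \sum_{j\in I_e}(ay_{ie})_{i\in[d]}\;x_j .
\]
Each vector $(ay_{ie})_{i\in[d]}$ is a sum of two vectors in $S_{\delta^2}^d$. So the missing part is a sum of at most $24hK^2\le\sqrt d$ terms $\bw x_j$ with $\bw\in S_{\delta^2}^d$. By Lemma~\ref{lem:col} with $\theta=0$ and $s=\lfloor\sqrt d\rfloor$, the reserve block represents all such sums exactly, except with probability $e^{-cm}$. Adding the probabilities from Steps 1 and 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\log q\le2\log(2/\delta)$. By Lemma~\ref{lem:layer} and a union bound, with probability at least $1-\ell e^{-cm}$ every block can be pruned to every matrix with entries in $S_{\delta^2}$. On this event, given a target, prune block $t$ to $\bW_t$ for each $t$.
\end{proof}

\section{Approximate SLTH Results}
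\label{app:approx}
We use three published results.
\begin{enumerate}
\item[(T1)] If a $d\times d$ matrix $\mathbf X$ has independent centered entries with $\EE X_{ij}^4\le b^4$, then $\EE\|\mathbf X\|\le Cb\sqrt d$. This is a special case of Lata{\l}a's bound \cite{latala}.
\item[(T2)] For a bounded set $T\subset\R^n$ and independent uniform signs $\gamma_k$, the contraction principle gives $\EE\sup_{y\in T}\sum_k\gamma_k|y_k|\le\EE\sup_{y\in T}\sum_k\gamma_ky_k$ \cite[Theorem 11.6]{blm}.
\item[(T3)] A convex $1$-Lipschitz function $G$ of independent $[0,1]$-valued variables satisfies $\PP(G>\EE G+u)\le e^{-u^2/2}$ for $u>0$ \cite[Theorem 6.10]{blm}.
\end{enumerate}
In the next two lemmas, $d$ exceeds a large absolute constant, $\delta\le d^{-1/2}$, and
\[
\lambda=\log d,\qquad\beta=\lambda^7/\sqrt d .
\]
Both constructions keep only positive entries of $\bU$, so the pruned blocks are linear on nonnegative inputs.

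\begin{lemma}[Removing large entries]
\label{lem:spread}
With probability at least $1-e^{-\lambda^2}$, a block of width $d$ has the following property. For every real $\bW$ with $\|\bW\|\le1$, some pruning acts on nonnegative inputs as a matrix $\bW'$ with $\max_{i,j}|W_{ij}-W'_{ij}|\le\beta$.
\end{lemma}
\begin{proof}
\textbf{Step 1: Properties of the block.}
Let $\rho=\lambda^2/\sqrt d$. There are at most $\lambda$ \emph{scales} $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge\rho$. Give each scale its own group of $n=\lfloor d/\lambda\rfloor$ neurons, so that $\lambda^3/2\le\rho^2n\le\lambda^3$. Call $U_{kj}$ \emph{light} if it lies in $[\rho/2,\rho]$. This has probability between $\rho/8$ and $\rho$. Also, $\PP(V_{ik}\ge\frac12)\ge\frac14$. Except with probability $\lambda d^2(2e^{-\rho n/256}+e^{-\lambda^3/3})\le e^{-\lambda^2}$, every group satisfies:
\begin{enumerate}
\item[(a)] for all $i,j$ and each sign, at least $\rho n/64$ neurons $k$ have $U_{kj}$ light and $\pm V_{ik}\ge\frac12$;
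\item[(b)] for all $j\ne j'$, at most $2\lambda^3$ neurons $k$ have both $U_{kj}$ and $U_{kj'}$ light.
\end{enumerate}

\step{Step 2: Pruning $\bU$.}
Fix such a block, and then fix $\bW$. Let $H_i(\tau)=\{j:\tau/2<|W_{ij}|\le\tau\}$. The rows of $\bW$ have norm at most one, so $|H_i(\tau)|\le4/\tau^2$. In the group of scale $\tau$, keep each light entry independently with probability $\tau$, and delete all other entries of $\bU$. With positive probability, every group satisfies:
\begin{enumerate}
\item[(a$'$)] for all $i,j$ and each sign, at least $\tau\rho n/128$ of the neurons in (a) keep the input $j$;
\item[(b$'$)] for all $i,j$, at most $16\lambda^3$ neurons keep both $j$ and some input in $H_i(\tau)\setminus\{j\}$.
\end{enumerate}
Indeed, both counts are sums of independent indicators, one for each neuron. The first has mean at least $\tau\rho n/64\ge\lambda^3/128$. By (b), the second has mean at most $(4/\tau^2)\cdot2\lambda^3\cdot\tau^2=8\lambda^3$. Each of the at most $3\lambda d^2$ conditions therefore fails with probability at most $e^{-c\lambda^3}$. Fix a successful outcome.

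\step{Step 3: Pruning $\bV$.}
Let $j\in H_i(\tau)$, and consider the neurons in (a$'$) for the sign of $W_{ij}$. Their products $V_{ik}U_{kj}$ have that sign, and have moduli in $[\rho/4,\rho]$. These moduli add up to at least $\tau\rho^2n/512\ge\tau$. Hence the products over some subset $T_{ij}$ sum to within $\rho$ of $W_{ij}$. In the group of scale $\tau$, connect output $i$ exactly to $\bigcup_{j\in H_i(\tau)}T_{ij}$.

Now take any entry $(i,j)$. By (b$'$), the sets $T_{ij'}$ with $j'\ne j$ bring in at most $16\lambda^3$ further neurons of this group that read $j$. The group thus contributes $W_{ij}\mathbf 1\{j\in H_i(\tau)\}$ to the entry, up to an error $\rho(1+16\lambda^3)$. Entries that lie in no $H_i(\tau)$ have modulus below $\rho$. The total error is at most $\rho+\lambda\rho(1+16\lambda^3)\le\beta$.
\end{proof}

\begin{lemma}[Approximating a matrix with small entries]
\label{lem:flat}
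Let $\xi\in(0,1)$, and suppose that $L=\lambda/\xi\le d^{1/100}$. With probability at least $1-e^{-\lambda^2}$, a block of width at least $Cd\log L$ has the following property. For every real $\bR$ with $\max_{i,j}|R_{ij}|\le\beta$, some pruning acts on nonnegative inputs as a matrix $\bR'$ with $\|\bR-\bR'\|\le\xi$.
\end{lemma}
\begin{proof}
Put
\[
p=\Bigl(\frac{\xi}{C_1\lambda^7}\Bigr)^4,\qquad N=\lceil1/p\rceil,\qquad n=12\lceil C_2\log(1/p)\rceil,\qquad h=\frac\beta{4N}.
\]
We choose $C_2$ first and $C_1$ afterwards. Since $1/p\le C_1^4L^{28}\le C_1^4d^{0.28}$, we have $n=\mathcal O(\log L)$. For $d$ large we also have $8N\delta\le1$ and $(n+1)h\le\beta$. We use $2dn$ neurons.

\step{Step 1: Subset sums for most entries.}
For $j=1,\dots,d$ in turn, reveal column $j$ of $\bU$, and assign to $j$ a set of $n$ unassigned neurons with $U_{kj}\in[\beta/2,\beta]$. The expected number of candidates is at least $\beta dn/8$, so all assignments succeed except with probability $de^{-\beta d/64}$. Each assigned neuron keeps only its own input, and the other neurons are deleted. Condition on $\bU$.

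For an entry $(i,j)$ and a neuron $k$ assigned to $j$, let $Z_k=\lfloor V_{ik}U_{kj}/h\rfloor$. For $|z|\le N$, the event $Z_k=z$ says that $V_{ik}$ lies in a certain subinterval of $[-1,1]$, of length at least $1/(4N)\ge2\delta$. Its probability is at least $1/(24N)$. Apply Lemma~\ref{lem:rss} with $\Delta=0$ to twelve groups. For $C_2$ large, except with probability $p$, every multiple of $h$ in $[-3\beta,3\beta]$ is within $nh$ of a subset sum of the $V_{ik}U_{kj}$. In that case
\begin{equation}
\label{eq:between}
\text{for each }z\in[-2\beta,2\beta],\text{ both }[z-3nh,z]\text{ and }[z,z+3nh]\text{ contain a subset sum.}
\end{equation}
Different entries use different weights of $\bV$. By coupling, there are independent Bernoulli variables $\omega_{ij}$ of mean exactly $p$ such that \eqref{eq:between} holds for all entries outside $\Omega=\{(i,j):\omega_{ij}=1\}$.

\step{Step 2: Avoiding $\Omega$.}
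Let $\|\cdot\|_*$ be the nuclear norm, which is dual to the operator norm, and put
\[
G=\sup_{\|\bY\|_*\le1}\ \sum_{i,j}(\omega_{ij}-p)|Y_{ij}|\ \ge0 .
\]
Symmetrization, followed by (T2) and (T1), gives
\[
\EE G\le2\,\EE\sup_{\|\bY\|_*\le1}\sum_{i,j}\gamma_{ij}|\omega_{ij}Y_{ij}|\le2\,\EE\|(\gamma_{ij}\omega_{ij})_{i,j}\|\le Cp^{1/4}\sqrt d .
\]
The function $G$ is convex in $\omega$. It is $1$-Lipschitz because the nuclear norm dominates the Frobenius norm. By (T3), $G\le(C+1)p^{1/4}\sqrt d$ except with probability $e^{-d\sqrt p/2}$. This probability and the one in Step 1 add up to at most $e^{-\lambda^2}$. Neither event depends on $\bR$.

For every matrix $\bY$, the definition of $G$ gives
\[
(1-p)\sum_{\Omega}|Y_{ij}|\le p\sum_{\Omega^c}|Y_{ij}|+G\|\bY\|_* .
\]
Since $p\le\frac12$, it follows that
\[
\sum_{i,j}R_{ij}Y_{ij}\le\beta\sum_{i,j}|Y_{ij}|\le2\beta\sum_{\Omega^c}|Y_{ij}|+2\beta G\|\bY\|_* .
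\]
The right side is the support function of the compact convex set of sums $\mathbf B+\mathbf E$, where $\mathbf B$ vanishes on $\Omega$, all $|B_{ij}|\le2\beta$, and $\|\mathbf E\|\le2\beta G$. By the separation theorem, $\bR=\mathbf B+\mathbf E$ for such a pair.

\step{Step 3: Rounding.}
Set $R'_{ij}=0$ on $\Omega$. Outside $\Omega$, let $R'_{ij}$ be one of two subset sums given by \eqref{eq:between} for $z=B_{ij}$, chosen independently so that its mean is $B_{ij}$. Every outcome $\bR'$ is realized by a pruning of $\bV$. By (T1), some outcome has $\|\bR'-\mathbf B\|\le Cnh\sqrt d\le C\lambda^7np$. Therefore
\[
\|\bR-\bR'\|\le2\beta G+C\lambda^7np\le C'\lambda^7p^{1/4}=C'\xi/C_1,
\]
where $C'$ does not depend on $C_1$. Take $C_1\ge C'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\xi=\epsilon/(2\ell)$, so that $\delta^2\le\xi/(2d)$. Call a block \emph{accurate} on a set of inputs if, for every $\bW$ with $\|\bW\|\le1$, some pruning $\hat g$ satisfies $\|\hat g(\bx)-\bW\bx\|\le\xi\|\bx\|$ on that set.

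Suppose that block $t$ satisfies \eqref{eq:wide}. Round the entries of $\bW$ to $S_{\delta^2}$, and apply Lemma~\ref{lem:col} with $s=d_{t-1}$ and $\theta=\xi/(2d)$. Each output has error at most $(\xi/d)\|\bx\|_1\le\xi\|\bx\|/\sqrt d$. So the block is accurate on all inputs, except with probability $e^{-cm_t}$.

Suppose that block $t$ satisfies \eqref{eq:narrow}. If $d$ is bounded, or if $L=\lambda/\xi>d^{1/100}$, then $\log(d/\xi)=\mathcal O(\log(\log(3d)/\xi))$. For $C$ large the previous argument still applies, and $e^{-cm_t}\le(2d)^{-cm_t/d}$. Otherwise, combine Lemma~\ref{lem:spread} with Lemma~\ref{lem:flat} for $\bR=\bW-\bW'$. This shows that a block of width $\mathcal O(d\log L)$ is accurate on nonnegative inputs, except with probability $2e^{-\lambda^2}$. Block $t$ contains at least $cm_t/(d\lambda)$ disjoint blocks of that width, and one accurate block is enough. All of them fail with probability at most $(2d)^{-c'm_t/d}$.

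It remains to propagate the errors, as in \cite{pensia}. Every block after the first receives nonnegative inputs. Let $\|\bx\|\le1$, and let $e_t$ be the distance between the outputs of the target after layer $t$ and of the pruned host after block $t$. The former has norm at most one, and $\sigma$ is $1$-Lipschitz, so $e_t\le e_{t-1}+\xi(1+e_{t-1})$. Since $e_0=0$,
\[
e_\ell\le(1+\xi)^\ell-1\le e^{\epsilon/2}-1\le\epsilon.\qedhere
\]
\end{proof}

\section{Lower Bounds}
\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) We count prunings, as in \cite{pensia,kn25}. To cover every depth, we need a family of targets in which every layer can be read off from the function.

Let $r=\lfloor(d-2)/3\rfloor\ge d/7$. Use coordinates $(\bx,\mathbf z,\mathbf y,s,h)\in\R^r\times\R^r\times\R^r\times\R\times\R$, and ignore any remaining ones. Given $\bA_1,\dots,\bA_\ell\in S_\delta^{r\times r}$, let $\bW_t$ be the linear map
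\[
(\bx,\mathbf z,\mathbf y,s,h)\mapsto\bigl(\bx,\ \bA_t\bx+(s-h)\mathbf 1,\ \mathbf y+\mathbf z,\ s-h,\ h\bigr).
\]
Its entries lie in $S_\delta$. Take an input with $\bx\ge0$, $\|\bx\|_1<\frac12$, $\mathbf z=\mathbf y=0$, $h=1$ and $s=k+\frac12$, where $0\le k<\ell$ is an integer. After layer $t<\ell$ and its ReLU, the $\mathbf z$-part equals $\bA_t\bx+(k+\frac12-t)\mathbf 1$ if $t\le k$, and it equals zero if $t>k$. Up to additive constants that do not depend on the matrices, the final $\mathbf y$-part is therefore $(\bA_1+\dots+\bA_k)\bx$, and the final $\mathbf z$-part is $\bA_\ell\bx$. So the function determines all the $\bA_t$, and we obtain $q^{\ell r^2}$ distinct functions.

The host has at most $2^{2\ell dm}$ prunings. Hence $2\ell dm\ge\ell r^2\log_2q$, which is the first claim.

If $M\ge d^2$, put $M'=\lfloor M/d\rfloor\ge\lfloor\sqrt M\rfloor$. Take the entries of the $\bA_t$ in $S_{1/M'}$, and multiply every layer by $M'/M\le1/d$. The layers now have entries in $S_\delta$ and norm at most one. By homogeneity the functions remain distinct. The second claim follows from $(2M'+1)^2\ge q$.

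(ii) The image of this target contains the positive orthant. Suppose that the $i$th row of some $\bV_t$ has no positive entry. If $t=\ell$, the $i$th output of every pruning is nonpositive. If $t<\ell$, the $i$th input of block $t+1$ vanishes under every pruning. The image of the pruned network then lies in a Lipschitz image of $\R^{d-1}$, and has measure zero in $\R^d$. In either case no pruning equals the target.

The $d\ell$ rows are independent, and each has no positive entry with probability at least $2^{-m}$. The probability of success is thus at most $(1-2^{-m})^{d\ell}\le\exp(-d\ell2^{-m})$.
\end{proof}

\end{document}
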